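# Smooth Benchmarks Are Low-Dimensional: Contextual Bandits with Polylogarithmic Dependence on the Smoothness Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth regret compares a contextual bandit learner with action distributions whose density is at most $1/h$. Known guarantees treat $1/h$ as a number of actions, and are vacuous once $h<1/T$. We show that on standard action spaces the benchmark has a small *dimension*. For a Gaussian base measure, or the uniform measure on a ball, an action from any $h$-smooth distribution can be coupled to lie, with probability $1-\delta$, in a uniformly random subspace of dimension $O(\log(1/(h\delta)))$. This holds in every ambient dimension and involves no assumption on the loss. Polylogarithmic versions hold on the simplex, the box and the Boolean cube.

It follows that, for every family of Lipschitz problems on balls that is closed under restriction, smooth regret in unbounded dimension is equivalent to standard regret in dimension $\log(1/h)$, up to a $\log T$ factor in the dimension. For losses that are possibly nonconvex polynomials of degree $k$ on a ball, the minimax smooth regret is of order $\sqrt{T\log^k(1/h)\log|\mathcal F|}$, up to a factor $\sqrt{\log\log(1/h)}$. We also give guarantees without realizability, and without knowledge of $h$.

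## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, takes an action, and observes the loss of that action alone. With $K$ actions, $T$ rounds and a finite model class $\mathcal F$, the optimal regret is about $\sqrt{KT\log|\mathcal F|}$ (Agarwal et al., 2012; Foster and Rakhlin, 2020). This says nothing when the action is a control vector, an allocation, or a long list of binary choices.

One remedy is to assume structure. If the loss is linear in $D$ known features of the action, then $D$ replaces $K$ (Foster et al., 2020; Zhu et al., 2022). However, a polynomial of degree $k$ in $d$ action coordinates has about $d^k$ features.

A second remedy is to weaken the benchmark. Zhu and Mineiro (2022) compete, in each context, with the best distribution of density at most $1/h$ relative to a base measure. They show that $1/h$ replaces $K$. This benchmark is roughly the best of $1/h$ random actions, so it is modest in high dimension: fixing $s$ binary choices already requires $1/h=2^s$.

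Taking the better of the two remedies gives $\sqrt{T\min\{d^k,1/h\}\log|\mathcal F|}$. This is vacuous when the dimension is large and the benchmark is demanding, for example when $d=T$ and $h=T^{-10}$. We show that the two remedies can be combined, and that the combination is exponentially better in $1/h$.

**Contributions.** Our main result is a coupling theorem (Theorem 1). An $h$-smooth action can always be found *among* roughly $1/h$ samples from the base measure. We prove that for a Gaussian base measure it can be found *in the span of* roughly $\log(1/h)$ samples. The span is drawn without knowing the smooth distribution or the loss, and its dimension is optimal up to a constant.

The theorem has four consequences.

- For every restriction-closed family of Lipschitz problems on balls, the worst-case smooth regret lies between the standard minimax regrets in dimensions about $\log(1/h)/\log T$ and $\log(T/h)$ (Theorem 2).
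- For degree-$k$ losses, a reduction to online regression has smooth regret $O_k(\sqrt{T\log^k(2/h)\log|\mathcal F|})$ in every dimension. A lower bound matches this up to $\sqrt{\log\log(1/h)}$ (Theorems 3 and 4).
- A similar bound holds without realizability, against any finite class of smooth policies (Theorem 5).
- All levels $h$ can be handled at once at a polylogarithmic price (Theorem 6).

The Gaussian case of Theorem 1 rests on a noise-stability inequality of Neeman (2014). The exploration rules used inside the subspace are known, and we credit them where they appear.

### 1.1 Paper Organization

Section 2 describes the setting. Section 3 presents the coupling theorem and the general reduction. Section 4 treats polynomial losses, and Section 5 removes the need to know $h$. Section 6 derives bounds on the standard regret, and Section 7 lists open questions. The remaining proofs are in the appendices.

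## 2 Problem Setting

There are $T\ge2$ rounds. In round $t$ the learner sees a context $x_t$, chooses $a_t\in\mathcal A\subseteq\mathbb R^d$, and observes a loss $\ell_t(a_t)$. Contexts may depend on the past unless stated otherwise.

**Assumption 1 (Realizability).** A known class $\mathcal F$ contains a function $f^\star$ such that, given the past and $x_t$, the mean of $\ell_t(a)$ is $f^\star(x_t,a)$ for every $a$.

We consider five action spaces, each with a base probability measure $\mu$. The first is $\mathbb R^d$ with the standard Gaussian measure. The other four carry the uniform measure: the Euclidean unit ball $\mathbb B^d$, the probability simplex, the box $[-1,1]^d$, and the cube $\{\pm1\}^d$.

**The smooth regret.** For $h\in(0,1]$, let $\mathcal Q_h$ be the set of probability measures $Q$ with $dQ/d\mu\le1/h$. We call these measures $h$-smooth. Following Zhu and Mineiro (2022), define

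$$
\mathsf{Smooth}_h(g)=\inf_{Q\in\mathcal Q_h}\mathbb E_{a\sim Q}[g(a)],\qquad
\mathbf{Reg}_h(T)=\mathbb E\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\mathsf{Smooth}_h(f^\star(x_t,\cdot))\Big).
$$

The standard regret $\mathbf{Reg}(T)$ uses $\min_a f^\star(x_t,a)$ as the benchmark instead. To our knowledge, earlier $\sqrt T$ guarantees for smoothed benchmarks that are free of the dimension are polynomial in $1/h$.

- Chaudhuri and Kalyanakrishnan (2018) compete with a quantile of the loss. Krishnamurthy et al. (2020) compete with a class $\Pi$ of smoothed policies and obtain $O(\sqrt{T\log|\Pi|/h})$.
- The bound $O(\sqrt{T\log|\mathcal F|/h})$ of Zhu and Mineiro (2022) has since been obtained without an argmin oracle (Rucker et al., 2023) and with offline regression (Qin and Zhang, 2026). First-order versions are studied in arXiv:2612.34157.

This dependence is necessary for unrestricted losses. It is also necessary for linear losses if the base measure is unrestricted, since the uniform measure on $1/h$ coordinate vectors encodes an ordinary multi-armed bandit.

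### 2.1 Computational Oracles

**The regression oracle.** Before round $t$, an online regression oracle outputs a predictor $\hat f_t$. Afterwards it receives $(x_t,a_t,\ell_t(a_t))$.

**Assumption 2.** For every strategy of the learner,
$$
\mathbb E\sum_{t=1}^T\big(\hat f_t(x_t,a_t)-f^\star(x_t,a_t)\big)^2\le\mathbf{Reg}_{\mathsf{Sq}}(T).
$$

For finite $\mathcal F$, with losses and predictions in $[0,1]$, exponentially weighted averaging gives $\mathbf{Reg}_{\mathsf{Sq}}(T)=2\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006). Its predictors are convex combinations of members of $\mathcal F$.

### 2.2 Additional Notation

We write $Pg=\int g\,dP$, and $\mathbb I_a$ for the point mass at $a$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. The set $\mathcal P_k$ consists of the polynomials on $\mathbb R^d$ of degree at most $k$, where $k\ge1$. Positive constants $c_k,C_k$ depend only on $k$. Probability spaces are complete, and minimizers are chosen measurably.

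## 3 Smooth Actions Lie in Random Subspaces

**Theorem 1.** Let $\varepsilon\in(0,1/2]$, $L=\log(1/\varepsilon)$ and $m=\lceil14L\rceil$. For each of the five action spaces and every $d$, there is an explicit random compact set $V\subseteq\mathcal A$ of the following size.

| Action space | $V$ is contained in |
|---|---|
| Gaussian space, ball | the span of $m$ independent standard Gaussian vectors |
| simplex | one subspace of dimension at most $m(m+1)/2$ |
| box, cube | the union of $\lceil6L\rceil$ subspaces of dimension at most $\lceil2L^2\rceil$ |

The set $V$ has three properties.

1. It contains a random point with law $\mu$.
2. Every Borel set $S$ with $\mu(S)\ge\varepsilon$ satisfies $\mathbb P(V\cap S\neq\emptyset)\ge1-\varepsilon$.
3. For every $h$ and every $Q\in\mathcal Q_h$, there is a coupling of $V$ with $a\sim Q$ such that $\mathbb P(a\in V)\ge1-\varepsilon/h$.

We call $V$ the *$\varepsilon$-section*. By property 3, every Borel function $g:\mathcal A\to[0,1]$ satisfies

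$$
\mathbb E\Big[\inf_{a\in V}g(a)\Big]\le\mathsf{Smooth}_h(g)+\varepsilon/h. \tag{1}
$$

The first two rows of the table are optimal up to constants.

**Proposition 1.** Fix $\varepsilon$. Suppose that, for all large $d$, some random set with property 2 always lies in a subspace of dimension $n$. For Gaussian space and the ball, $n\ge(1-\varepsilon)\Phi^{-1}(1-\varepsilon)^2$, which is $(2-o(1))L$ as $\varepsilon\to0$. For the simplex, $n\ge(1-\varepsilon)L^2/2$.

*Proof.* Let $a\sim\mu$ and $d\to\infty$. By the law of large numbers, $\sqrt d\,a_i/|a|$ converges in law to a standard normal variable in the first case. In the second, it converges to a standard exponential variable divided by $\sqrt2$.

Take $t>0$ below the $(1-\varepsilon)$-quantile of the limit. For large $d$, each set $S_i=\{a\ne0:\sqrt d\,a_i\ge t|a|\}$ has measure at least $\varepsilon$. A subspace $E$ that meets $S_i$ satisfies $|\mathrm{proj}_Ee_i|^2\ge t^2/d$. Since $\sum_i|\mathrm{proj}_Ee_i|^2=\dim E$, taking expectations gives $n\ge(1-\varepsilon)t^2$. ∎

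**Key features of Theorem 1.**

- *Combining samples.* The coupling lemma of smoothed online learning (Haghtalab et al., 2021; Block et al., 2022) finds a smooth point among $h^{-1}\log(1/\delta)$ base samples, with probability $1-\delta$. Allowing linear combinations reduces this number to $\lceil14\log(1/(h\delta))\rceil$.
- *No geometric assumption.* Random embeddings are commonly analyzed for functions that vary in few directions (Wang et al., 2016; Nayebi et al., 2019). Other analyses place a ball inside the target set or use its Gaussian width (Cartis et al., 2023; Larsen et al., 2022). Here only the measure of the target matters. Raz (1999) and Klartag and Regev (2011) also treat arbitrary sets. They obtain the stronger conclusion that measure is approximately preserved, for subspaces of much larger dimension.

**Proof sketch for Theorem 1.** Let $G$ be a $d\times m$ Gaussian matrix, and consider the points $Gy$ for unit vectors $y$ with *nonnegative* entries. Each is a standard Gaussian vector, and any two are nonnegatively correlated. Neeman's inequality then shows that, among sets of a given measure, a half-space is the most likely to be missed by all of them. For a half-space the probability is a direct calculation. Property 3 follows from property 2 by Strassen's theorem.

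**A reduction for general classes.** Consider classes $\mathcal F$, finite or infinite, of functions $\mathcal X\times\mathbb B^d\to[0,1]$. Let $\mathfrak R(\mathcal F)$ and $\mathfrak R_h(\mathcal F)$ be the minimax standard and smooth regrets when losses lie in $[0,1]$ and the unknown context sequence is fixed in advance.

For a linear isometry $U:\mathbb R^n\to\mathbb R^d$, let $\mathcal F\circ U$ consist of the functions $(x,b)\mapsto f(x,Ub)$. Call a family $\mathbb F$ of classes, in varying dimensions, *hereditary* if $\mathcal F\in\mathbb F$ implies $\mathcal F\circ U\in\mathbb F$ for every such $U$. Bounds on cardinality, degree or derivatives all define hereditary families. Let $\mathsf R(n)$ be the supremum of $\mathfrak R(\mathcal F)$ over members of $\mathbb F$ of dimension at most $n$.

**Theorem 2.** Let $\mathbb F$ be a hereditary family whose functions are $\Lambda$-Lipschitz in the action, with $\Lambda\ge1$. Then

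$$
\mathsf R\!\left(\frac{\log(1/h)}{\log(2\Lambda T)}\right)-1
\;\le\;\sup_{\mathcal F\in\mathbb F}\mathfrak R_h(\mathcal F)\;\le\;
\mathsf R\big(\lceil14\log(T/h)\rceil\big)+1.
$$

The left inequality is asserted when the argument of $\mathsf R$ is at least one.

Thus any family with standard regret $\mathrm{poly}(d)\sqrt T$ has smooth regret $\mathrm{polylog}(T/h)\sqrt T$, uniformly in $d$. The Lipschitz constant does not enter the dimension in the upper bound.

The reduction also removes $d$ from the cost of estimation. For example, the non-contextual problem over *all* bounded degree-$k$ polynomials becomes a linear bandit with $O_k(\log^k(T/h))$ features.

## 4 Algorithms for Polynomial Losses

We now suppose that the mean loss is a polynomial in the action, with arbitrary dependence on the context. This covers indefinite quadratics and models with $k$-wise interactions.

Polynomials of degree $k$ on an $n$-dimensional subspace form a space of dimension $\binom{n+k}{k}$. So the restriction of $\mathcal P_k$ to an $\varepsilon$-section has dimension at most

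$$
D=C_k\log^{\kappa}(1/\varepsilon),\qquad
\kappa=\begin{cases}k&\text{Gaussian space, ball},\\ 2k&\text{simplex},\\ 2k+1&\text{box, cube}.\end{cases} \tag{2}
$$

Algorithm 1 draws a fresh section in every round, which allows the contexts to be adaptive. Inside the section it uses the log-determinant form of inverse gap weighting, due to Foster et al. (2020).

> **Algorithm 1: SectionIGW**
>
> **Input:** accuracy $\varepsilon$, exploration parameter $\gamma>0$, regression oracle.
>
> For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and $\hat f_t$. Draw an independent $\varepsilon$-section $V_t$.
> 2. Let the coordinates of $\phi$ be a basis of $\mathcal P_k$ restricted to $V_t$.
> 3. Let $P_t$ minimize $P\hat f_t(x_t,\cdot)-\gamma^{-1}\log\det P[\phi\phi^\top]$ over distributions $P$ on $V_t$.
> 4. Play $a_t\sim P_t$ and pass the observation to the oracle.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and that $f^\star(x,\cdot)$ and $\hat f_t(x,\cdot)$ always belong to $\mathcal P_k$. On Gaussian space, the ball, the simplex and the box, suitable choices of $\varepsilon$ and $\gamma$ give

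$$
\mathbf{Reg}_h(T)\le C_k\sqrt{T\,\log^{\kappa}(2/h)\,\mathbf{Reg}_{\mathsf{Sq}}(T)}.
$$

On the cube, if $f^\star$ takes values in $[0,1]$, they give $\mathbf{Reg}_h(T)\le C_k\sqrt{T\log^{\kappa}(T/h)\,\mathbf{Reg}_{\mathsf{Sq}}(T)}+1$.

**Theorem 4.** For each $k$ there is $h_k>0$ such that the following holds. Let $h\le h_k$, $d=\lfloor\log_4(1/h)\rfloor$, $N\ge(2d)^{2k}$ and $T\ge d^k\log N$. There is a class of at most $N$ functions $\mathcal X\times\mathbb B^d\to[0,1]$, of degree at most $k$ in the action, on which every algorithm has worst-case regret

$$
\mathbf{Reg}_h(T)\ge c_k\sqrt{\frac{T\,\log^k(1/h)\,\log N}{\log\log(1/h)}}.
$$

**Key features of Algorithm 1.**

- *Statistical optimality.* On balls, in the worst case over $d$, Theorems 3 and 4 differ by a factor $O_k(\sqrt{\log\log(1/h)})$.
- *No boundedness.* The first bound in Theorem 3 does not restrict the range of the loss, so it is not a consequence of bounded functions being nearly constant in high dimension. For a linear loss on Gaussian space, the benchmark is about $\sqrt{2\log(1/h)}$ standard deviations below the mean, whatever $d$ is.
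- *Computation.* On the ball, a round uses $O_k(\log(2/h))$ Gaussian vectors and at most $D$ evaluations of the predictor, which determine it on $V_t$. The size of the remaining optimization problem does not depend on $d$. No minimization over $\mathcal A$ is needed.

**Proof sketch for Theorem 3.** The exploration rule competes with the best point of $V_t$ at total cost $O(\sqrt{DT\,\mathbf{Reg}_{\mathsf{Sq}}(T)})$. Inequality (1) with $\varepsilon=h/T$ then gives the result for bounded losses, with $\log(T/h)$ in place of $\log(2/h)$.

To remove $T$ and boundedness, we use the fact that the quantiles of a polynomial cannot be too close together. The section therefore usually beats the benchmark by a margin, and this margin pays for the rare occasions when it fails.

**Learning without realizability.** Suppose now that an adaptive adversary chooses a context $x_t$ from a countable set, together with a polynomial $g_t\in\mathcal P_k$ that maps $\mathcal A$ into $[0,1]$. The learner observes a loss in $[0,1]$ with mean $g_t(a_t)$. No relation between $x_t$ and $g_t$ is assumed.

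**Theorem 5.** Let $\mathcal A$ be one of the four compact spaces, and let $\Pi$ be a finite set of maps from contexts to $\mathcal Q_h$. There is an algorithm such that, for every $\pi\in\Pi$,

$$
\mathbb E\sum_{t=1}^T\Big(g_t(a_t)-\mathbb E_{a\sim\pi(x_t)}[g_t(a)]\Big)\le C_k\sqrt{T\log^\kappa(T/h)\log|\Pi|}+1.
$$

The proof uses the coupling to move every policy into the same section without knowing the loss.

## 5 Adapting to Unknown Smoothness Parameters

For unrestricted losses, the adaptive algorithm of Zhu and Mineiro (2022) pays a factor $1/h$ when tuned for a $\sqrt T$ rate at every level. For polynomial losses the factor is polylogarithmic, and a fixed mixture of sections suffices. We state the result for the ball.

In each round, compute a minimizer $\hat a$ of $\hat f_t(x_t,\cdot)$ over $\mathbb B^d$. For $j=0,\dots,\lceil\log_2d\rceil$, let $V_j$ be the intersection of the ball with the span of $2^j$ fresh Gaussian vectors. Let $P_j$ be the distribution from steps 2 and 3 of Algorithm 1, computed on $V_j\cup\{\hat a\}$. Play from

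$$
P=\sum_j\lambda_jP_j+\Big(1-\sum_j\lambda_j\Big)\mathbb I_{\hat a},\qquad
\lambda_j=\frac1{2(j+1)^2D_j},\qquad D_j=\binom{2^j+k}{k}+1. \tag{3}
$$

**Theorem 6.** Under the assumptions of Theorem 3, rule (3) with $\gamma=\sqrt{T/\mathbf{Reg}_{\mathsf{Sq}}(T)}$ satisfies

$$
\mathbf{Reg}_h(T)\le C_k\log^k(2/h)\,\big(\log\log(4/h)\big)^2\sqrt{T\,\mathbf{Reg}_{\mathsf{Sq}}(T)}\qquad\text{for all }h\in(0,1].
$$

The same algorithm has $\mathbf{Reg}(T)\le C_k\,d^k\log^2(2d)\sqrt{T\,\mathbf{Reg}_{\mathsf{Sq}}(T)}$.

## 6 Extensions to Standard Regret

Because $h$ can now be very small, the smooth benchmark can be made to match the best action under weak conditions. We keep the assumptions of Theorem 3.

### 6.1 Discrete Case: Many Best Actions

Let $\mathcal A=\{\pm1\}^d$ and $K=2^d$. Suppose every context has at least $K^\star$ optimal actions.

**Existing Results.** The regret $O(\sqrt{T(K/K^\star)\,\mathbf{Reg}_{\mathsf{Sq}}(T)})$ is attainable for arbitrary losses (Zhu and Mineiro, 2022). Zhu and Nowak (2020) treat the non-contextual case.

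**Our Generalizations.** At $h=K^\star/K$ the two regrets coincide. For degree-$k$ losses, Theorem 3 gives

$$
\mathbf{Reg}(T)\le C_k\sqrt{T\log^{2k+1}(TK/K^\star)\,\mathbf{Reg}_{\mathsf{Sq}}(T)}+1 .
$$

This can be sublinear even when $T$ random actions are very unlikely to include an optimal one.

### 6.2 Continuous Case: Optima of Low Codimension

On the ball or Gaussian space, suppose that in every context the actions within $\tau$ of optimal have measure at least $\tau^s$, where $s\ge1$.

**Existing Results.** Balancing $\tau T$ against $\sqrt{T\tau^{-s}}$, as Zhu and Mineiro (2022) do for Hölder losses, gives the rate $T^{(s+1)/(s+2)}$.

**Our Generalizations.** We need the condition only at $\tau=1/T$. With $h=T^{-s}$, the smooth benchmark is within $1/T$ of optimal, so

$$
\mathbf{Reg}(T)\le C_k\sqrt{T\,(s\log T)^k\,\mathbf{Reg}_{\mathsf{Sq}}(T)}+1 .
$$

The parameter $s$ no longer affects the exponent of $T$. For example, let $f^\star(x,a)=|p_x(a)|^2$, where $p_x$ is a polynomial map into $\mathbb R^s$ of degree at most $k/2$. If the law of $p_x$ under $\mu$ has density at least $c^s$ on the unit ball, the condition holds at $\tau=1/T$ for all $T\ge s/c^2$. The map $p_x$ may depend on all $d$ directions.

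## 7 Discussion

On the standard action spaces, a smooth benchmark can be simulated inside a random subspace of polylogarithmic dimension. A learner can then use whatever structure the loss retains on that subspace.

Three questions remain open.

- We have shown that the regret exponent $\kappa$ is optimal only on the ball. It may equal $k$ on the simplex, the box and the cube as well.
- We do not know whether polynomial losses admit polylogarithmic dependence on $1/h$ for the uniform measure on every convex body.
- We make no polynomial-time claim. Step 3 of Algorithm 1 involves nonconvex polynomials on the section, and the coupling used in Theorem 5 comes from a duality argument. An efficient sampler for that coupling would be useful.

## A Proofs and Supporting Results from Section 3

### A.1 Supporting Results

We use three published results.

**Fact 1 (Neeman, 2014).** Let $X_1,\dots,X_n$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E[X_iX_j^\top]=\rho_{ij}I$ and all $\rho_{ij}\ge0$. Let $A_1,\dots,A_n$ be Borel sets, and let $H_i=\{z:z_1\le t_i\}$ have the same Gaussian measure as $A_i$. Then
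$$
\mathbb P(X_i\in A_i\text{ for all }i)\le\mathbb P(X_i\in H_i\text{ for all }i).
$$

**Fact 2 (small-set expansion; O'Donnell, 2014, Chapter 9).** Let $I$ be finite or countable. Let $(\xi_i,\xi_i')_{i\in I}$ be independent pairs of uniform signs with correlation $\rho$. If $S\subseteq\{\pm1\}^I$ is a Borel set of measure $u$, then
$$
\mathbb P(\xi\in S,\ \xi'\in S)\le u^{2/(1+|\rho|)}.
$$

The usual statement has $I$ finite and $\rho\ge0$. Negative $\rho$ follows because the probability equals $\sum_J\rho^{|J|}\widehat{\mathbf 1_S}(J)^2$. Countable $I$ follows by approximating $S$ with cylinder sets.

**Fact 3 (Strassen, 1965).** Let $Q$ and $\nu$ be probability measures on Polish spaces, and let $R$ be a closed subset of the product. Suppose that for every Borel set $S$,
$$
Q(S)\le\nu\{v:(a,v)\in R\text{ for some }a\in S\}+\delta .
$$
Then some coupling of $Q$ and $\nu$ gives $R$ probability at least $1-\delta$.

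**Lemma 1.** Let $G$ be a $d\times m$ matrix of independent standard normal entries, and let $Y=\{y\in[0,\infty)^m:|y|=1\}$. Let $S\subseteq\mathbb R^d$ be a Borel set of Gaussian measure $u\in(0,1)$. With $w\sim N(0,I_m)$,

$$
\mathbb P(GY\cap S=\emptyset)\le\mathbb P\Big(\max_{y\in Y}\langle w,y\rangle\le\Phi^{-1}(1-u)\Big)\le\frac{e^{-m/7}}{u}.
$$

The first inequality is an equality for half-spaces.

*Proof.* Put $t=\Phi^{-1}(1-u)$, and let $y_1,y_2,\dots$ be dense in $Y$. The vectors $Gy_i$ satisfy the hypothesis of Fact 1 with $\rho_{ij}=\langle y_i,y_j\rangle\ge0$. Apply it with every $A_i=S^c$, and let $w$ be the first row of $G$. For every $n$,

$$
\mathbb P(GY\cap S=\emptyset)\le\mathbb P(Gy_i\notin S\text{ for all }i\le n)\le\mathbb P\Big(\max_{i\le n}\langle w,y_i\rangle\le t\Big).
$$

Letting $n\to\infty$ proves the first inequality. Equality for half-spaces is immediate.

Let $w_+$ and $t_+$ denote positive parts. If $w_+\ne0$, the maximum over $Y$ equals $|w_+|$. So the event in the middle implies $|w_+|\le t_+$. Also $u=1-\Phi(t)\le e^{-t_+^2/2}$. By Markov's inequality,

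$$
\mathbb P(|w_+|\le t_+)\le e^{t_+^2/2}\,\mathbb Ee^{-|w_+|^2/2}\le\frac1u\Big(\frac12+\frac1{2\sqrt2}\Big)^m\le\frac{e^{-m/7}}u.\qquad∎
$$

### A.2 Proof of Theorem 1

We first construct $V$ and prove properties 1 and 2. Sets of full measure are hit almost surely by property 1, so assume $\varepsilon\le\mu(S)<1$.

*Gaussian space.* Take $V=GY$. It contains the first column of $G$. By Lemma 1, it misses $S$ with probability at most $e^{-2L}/\varepsilon=\varepsilon$.

*Ball.* Let $V$ be the intersection of $\mathbb B^d$ with the column span of $G$. There is a radial map $\psi(z)=r(|z|)z$ that sends the Gaussian measure to $\mu$. We have $\psi(GY)\subseteq V$, so both properties follow from the Gaussian case applied to $\psi^{-1}(S)$.

*Simplex.* Let $G$ have $2d$ rows, with columns $G_1,\dots,G_m$. Define a symmetric bilinear map into $\mathbb R^d$ by
$$
B(z,z')_i=z_{2i-1}z'_{2i-1}+z_{2i}z'_{2i}.
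$$
For Gaussian $z$, the coordinates of $B(z,z)$ are independent exponential variables with a common mean. Hence $\psi(z)=B(z,z)/|z|^2$, defined for $z\ne0$, is uniform on the simplex.

Let $V$ be the intersection of the simplex with the span of the vectors $B(G_j,G_l)$, $j\le l$. It contains $\psi(Gy)$ whenever $Gy\ne0$. Again apply the Gaussian case to $\psi^{-1}(S)$.

*Cube and box.* We use signed hashing, as in Nayebi et al. (2019). The second-moment argument is a small-set version of the subcube sampling lemma of Amireddy et al. (2024).

Let $n=\lceil2L^2\rceil$, and let $I$ be finite or countable. For each $i\in I$, independently draw a uniform sign $s_i$ and a uniform index $\sigma(i)\in\{1,\dots,n\}$. For $y\in\{\pm1\}^n$, set $\xi(y)_i=s_iy_{\sigma(i)}$. This is linear in $y$, and each $\xi(y)$ is uniform on $\{\pm1\}^I$. The pair $(\xi(y),\xi(y'))$ is as in Fact 2, with $\rho=\langle y,y'\rangle/n$.

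Let $S\subseteq\{\pm1\}^I$ have measure $u\ge\varepsilon$, and let $Z$ be the fraction of $y$ with $\xi(y)\in S$. Then $\mathbb EZ=u$. For independent uniform $y,y'$, the variable $\rho$ is an average of $n$ independent signs. Therefore

$$
\mathbb EZ^2\le\mathbb E\,u^{2(1-|\rho|)}\le u^2\,\mathbb Ee^{2L|\rho|}\le2u^2e^{2L^2/n}\le2e\,u^2 .
$$

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1/(2e)\ge1/6$. So the union of $\lceil6L\rceil$ independent copies of $\{\xi(y):y\in\{\pm1\}^n\}$ misses $S$ with probability at most $e^{-L}$.

For the cube, take $I=\{1,\dots,d\}$ and let $V$ be this union. For the box, take $I=\{1,\dots,d\}\times\{1,2,\dots\}$ and let $V$ be the image of the union under
$$
\xi\mapsto\Big(\sum_{b\ge1}2^{-b}\xi_{i,b}\Big)_{i\le d}.
$$
This map is linear, and it sends uniform signs to the uniform measure on $[-1,1]^d$.

*Property 3.* The relation $a\in V$ is closed when nonempty compact sets carry the Hausdorff metric. If $\mu(S)<\varepsilon$, then $Q(S)\le\varepsilon/h$. Otherwise, property 2 gives $Q(S)\le1\le\mathbb P(V\cap S\ne\emptyset)+\varepsilon$. Fact 3 applies with $\delta=\varepsilon/h$. ∎

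### A.3 Proof of Theorem 2

*Upper bound.* Let $\varepsilon=h/T$ and $m=\lceil14\log(1/\varepsilon)\rceil$. Take $\mathcal F\in\mathbb F$ of dimension $d$. If $d\le m$, use $\mathfrak R_h(\mathcal F)\le\mathfrak R(\mathcal F)$.

Otherwise, the $\varepsilon$-section is almost surely $V=U\mathbb B^m$ for a random isometry $U$. Draw it once. Fix $\eta>0$, and round $U$ to a member $U'$ of a finite $\eta$-net of isometries in operator norm. Run an algorithm whose regret on $\mathcal F\circ U'$ is at most $\mathsf R(m)+\eta$, and play $U'b_t$ when it chooses $b_t$. The expected total loss is at most

$$
\mathsf R(m)+\eta+T\Lambda\eta+\sum_t\mathbb E\min_{a\in V}f^\star(x_t,a).
$$

The contexts do not depend on $V$. So (1) bounds the last sum by $\sum_t\mathsf{Smooth}_h(f^\star(x_t,\cdot))+1$. Let $\eta\to0$.

*Lower bound.* Suppose $d\le\log(1/h)/\log(2\Lambda T)$, so that $r=h^{1/d}\le1/(2\Lambda T)$. If $a^\star$ is an optimal action, the set $(1-r)a^\star+r\mathbb B^d$ lies in the ball, has measure $h$, and is within distance $2r$ of $a^\star$. The smooth benchmark thus exceeds the minimum by at most $1/T$. Hence $\mathfrak R_h(\mathcal F)\ge\mathfrak R(\mathcal F)-1$. ∎

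## B Proofs and Supporting Results from Section 4

### B.1 Supporting Results

**Fact 4 (Carbery and Wright, 2001).** There is a universal constant $C_0\ge1$ such that, for every log-concave probability measure $\mu$, every $g\in\mathcal P_k$ and every $\alpha\ge0$,
$$
\|g\|_{L^2(\mu)}^{1/k}\;\mu(|g|\le\alpha)\le C_0k\,\alpha^{1/k}.
$$

All our base measures except that of the cube are log-concave, the simplex being viewed in its affine hull. Define

$$
\varepsilon_h=\Big(\frac h4\Big)^2\Big(\frac h{4C_0k}\Big)^{2k},\qquad\text{so that}\qquad\log(1/\varepsilon_h)\le C_k\log(2/h).
$$

**Lemma 2.** Let $\mu$ be log-concave, and let $V$ have properties 1 and 2 of Theorem 1 with $\varepsilon=\varepsilon_h$. Then $\mathbb E\min_Vg\le\mathsf{Smooth}_h(g)$ for every $g\in\mathcal P_k$.

*Proof.* Let $q$ be the quantile function of $g$ under $\mu$. The best smooth measure puts density $1/h$ on the lowest values of $g$, so $\mathsf{Smooth}_h(g)=h^{-1}\int_0^hq(u)\,du$.

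Subtract a constant from $g$ so that $q(h/4)=0$. Put $\Delta=q(h/2)\ge0$ and $R=\|g\|_{L^2(\mu)}$. Since $\mu(0\le g\le\Delta)\ge h/4$, Fact 4 gives $R\le(4C_0k/h)^k\Delta$. Therefore
$$
R\sqrt\varepsilon\le h\Delta/4 .
$$
Also $\varepsilon\le h/4$, so $q(\varepsilon)\le0$.

With probability at least $1-\varepsilon$, the set $V$ meets $\{g\le q(\varepsilon)\}$. On the remaining event, bound $\min_Vg$ by $g(X)$, where $X\in V$ has law $\mu$. By Cauchy–Schwarz,

$$
\mathbb E\min_Vg\le(1-\varepsilon)q(\varepsilon)+R\sqrt\varepsilon\le\frac{q(\varepsilon)+\Delta}4 .
$$

For the benchmark, split the integral at $\varepsilon$, $h/4$ and $h/2$, and use Cauchy–Schwarz on the first piece:

$$
\mathsf{Smooth}_h(g)\ge\frac1h\Big(-R\sqrt\varepsilon+\frac h4q(\varepsilon)+0+\frac h2\Delta\Big)\ge\frac{q(\varepsilon)+\Delta}4 .\qquad∎
$$

The next lemma is the argument of Foster et al. (2020), included for completeness.

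**Lemma 3.** Let $V$ be compact, and suppose the restriction of $\mathcal P_k$ to $V$ has dimension at most $D$. Let $P$ be the distribution from step 3 of Algorithm 1, for a predictor $\hat g\in\mathcal P_k$. Then for all $g\in\mathcal P_k$,

$$
P\hat g-\min_Vg\le\frac D\gamma+\frac\gamma4P(g-\hat g)^2 .
$$

*Proof.* A minimizer exists by compactness. Its matrix $H=P[\phi\phi^\top]$ is invertible, because some distribution has a finite objective. Moving $P$ toward $\mathbb I_a$ cannot decrease the objective, so for every $a\in V$,

$$
P\hat g-\hat g(a)\le\frac{D-\phi(a)^\top H^{-1}\phi(a)}\gamma .
$$

On $V$ we can write $\hat g-g=\langle\theta,\phi\rangle$. Then

$$
\hat g(a)-g(a)\le\frac{\phi(a)^\top H^{-1}\phi(a)}\gamma+\frac\gamma4\theta^\top H\theta .
$$

Add the two inequalities and use $\theta^\top H\theta=P(g-\hat g)^2$. ∎

We also use the elementary bound, valid for every distribution $P$,

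$$
Pg-P\hat g\le\frac1\gamma+\frac\gamma4P(g-\hat g)^2. \tag{4}
$$

### B.2 Proof of Theorem 3

Write $g_t=f^\star(x_t,\cdot)$ and $\hat g_t=\hat f_t(x_t,\cdot)$, and take $D$ from (2). Lemma 3 and (4) give

$$
P_tg_t-\min_{V_t}g_t\le\frac{D+1}\gamma+\frac\gamma2P_t(g_t-\hat g_t)^2 .
$$

In the four log-concave cases, take $\varepsilon=\varepsilon_h$. The section $V_t$ is independent of $x_t$ and the past. By Lemma 2, the conditional mean of $\min_{V_t}g_t$ is at most $\mathsf{Smooth}_h(g_t)$. Summing over $t$ and using Assumption 2,

$$
\mathbf{Reg}_h(T)\le\frac{(D+1)T}\gamma+\frac\gamma2\mathbf{Reg}_{\mathsf{Sq}}(T).
$$

For $\gamma=\sqrt{2(D+1)T/\mathbf{Reg}_{\mathsf{Sq}}(T)}$, the right side equals $\sqrt{2(D+1)T\,\mathbf{Reg}_{\mathsf{Sq}}(T)}$.

On the cube, take $\varepsilon=h/T$ and use (1) in place of Lemma 2. This adds at most $1$. ∎

### B.3 Proof of Theorem 4

We combine rank-one polynomials, as in Huang et al. (2021), with independent problems in different contexts, as in Agarwal et al. (2012).

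*Construction.* Choose $h_k$ so small that $\beta=(2k/d)^k$ satisfies $\sqrt\beta\le2^{-k-2}$.

Take a finite field of characteristic two with size in $[d,2d)$. Evaluate a uniformly random polynomial of degree less than $2k$ at $d$ distinct points, and keep one bit of each value. This gives a list $\mathcal V$ of $n\le(2d)^{2k}$ vectors in $\{\pm d^{-1/2}\}^d$, such that the coordinates of a uniform member are uniform and $2k$-wise independent. Khintchine's inequality yields

$$
\mathbb E_{v\sim\mathcal V}\langle v,a\rangle^{2k}\le\beta\qquad\text{for all }a\in\mathbb B^d. \tag{5}
$$

Use $M=\lfloor\log N/\log n\rfloor\ge1$ contexts. Show each for a block of $\tau=\lfloor T/M\rfloor\ge d^k$ rounds. Leftover rounds use an extra context with constant mean loss $1/2$. In context $i$, losses are Bernoulli with mean

$$
\frac12-\Delta\langle v_i,a\rangle^k,\qquad\Delta=\frac{2^{-k-2}}{\sqrt{2\tau\beta}}\le\frac14 .
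$$

The class is indexed by $(v_1,\dots,v_M)\in\mathcal V^M$, so it has at most $N$ members. Draw the $v_i$ independently and uniformly.

*The benchmark.* The ball of radius $1/4$ about $3v_i/4$ lies in $\mathbb B^d$ and has measure $4^{-d}\ge h$. On it, $\langle v_i,a\rangle\ge1/2$. So the benchmark in context $i$ is at most $1/2-\Delta2^{-k}$.

*The learner.* Fix a block. The earlier history is independent of its vector $v$. Let $\mathbb P_v$ be the law of the history through this block, and let $\mathbb P_0$ be the law when the block's losses are fair coins.

For $|z|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-z))\le4z^2$. The chain rule and (5) give $\mathbb E_{v\sim\mathcal V}\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\Delta^2\tau\beta$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\Delta\sqrt{2\tau\beta}=2^{-k-2}$.

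Let $Z_v\in[0,1]$ be the average of $|\langle v,a_t\rangle|^k$ over the block. Averaged over $v$, its mean under $\mathbb P_0$ is at most $\sqrt\beta\le2^{-k-2}$, by (5). Its averaged mean under $\mathbb P_v$ is therefore at most $2^{-k-1}$.

Each block thus contributes expected regret at least $\tau\Delta2^{-k-1}$. Since $M\tau\ge T/2$, the total is at least $c_k\sqrt{MTd^k}$. Finally, $M\ge\log N/(4k\log(2d))$. ∎

### B.4 Proof of Theorem 5

The case $|\Pi|=1$ is trivial. Let $\varepsilon=h/T$, and take $D$ from (2).

For $Q\in\mathcal Q_h$, take the coupling in Theorem 1, and replace $a$ by a point of $V$ whenever $a\notin V$. Let $Q^V$ be the conditional law of the result given $V$. It is supported on $V$, and its average over $V$ is within total variation distance $1/T$ of $Q$.

In round $t$, draw a fresh section $V_t$, and then draw $b_{t,\pi}\sim\pi(x_t)^{V_t}$ for each $\pi\in\Pi$. The adversary fixes $g_t$ before these draws, so

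$$
\mathbb E\,g_t(b_{t,\pi})\le\mathbb E\big[\pi(x_t)g_t\big]+1/T. \tag{6}
$$

It remains to compete with the proposals $b_{t,\pi}$. We use exponential weights with a linear loss estimator, as in Bubeck et al. (2012). Put $\eta=\sqrt{\log|\Pi|/(2DT)}$ and $\lambda=\eta D$. We may assume $\lambda<1$, since otherwise the claimed bound exceeds $T$.

Let $\phi$ be a basis of $\mathcal P_k$ restricted to this round's proposals. They all lie in $V_t$, so $\phi$ has at most $D$ coordinates. By Kiefer and Wolfowitz (1960), some distribution $\nu$ on the proposals satisfies $\phi(b)^\top(\nu[\phi\phi^\top])^{-1}\phi(b)\le D$ for every proposal $b$.

With weights $p_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$, play from and estimate with

$$
P=(1-\lambda)\sum_\pi p_t(\pi)\,\mathbb I_{b_{t,\pi}}+\lambda\nu,\qquad
\hat\ell_t(\pi)=\phi(b_{t,\pi})^\top H^{-1}\phi(a_t)\,\ell_t(a_t),
$$

where $H=P[\phi\phi^\top]$. Given the past and the proposals, $\hat\ell_t(\pi)$ has mean $g_t(b_{t,\pi})$. It satisfies $|\hat\ell_t(\pi)|\le D/\lambda=1/\eta$, and

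$$
\mathbb E\sum_\pi p_t(\pi)\hat\ell_t(\pi)^2\le\sum_\pi p_t(\pi)\,\phi(b_{t,\pi})^\top H^{-1}\phi(b_{t,\pi})\le\frac D{1-\lambda}.
$$

The exponential-weights inequality states that, for every $\pi$,

$$
\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\pi)\le\frac{\log|\Pi|}\eta+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle .
$$

Take expectations and multiply by $1-\lambda$. The component $\lambda\nu$ costs at most $\lambda T$, so

$$
\mathbb E\sum_t\big(g_t(a_t)-g_t(b_{t,\pi})\big)\le\frac{\log|\Pi|}\eta+2\eta DT\le3\sqrt{DT\log|\Pi|}.
$$

Combining this with (6) completes the proof. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 6

Fix a round, and write $g=f^\star(x_t,\cdot)$ and $\hat g=\hat f_t(x_t,\cdot)$. The restriction of $\mathcal P_k$ to $V_j\cup\{\hat a\}$ has dimension at most $D_j$. Also $\sum_j\lambda_jD_j\le\pi^2/12<1$, so (3) defines a probability distribution.

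Lemma 3, applied with $\hat g$ in place of $g$, gives $P_j\hat g-\hat g(\hat a)\le D_j/\gamma$. Hence

$$
P\hat g-\hat g(\hat a)\le1/\gamma .
$$

Next, $\hat g(\hat a)\le P_j\hat g$ and $\lambda_jP_j\le P$. Applying Lemma 3 to $g$ gives, for every $j$,

$$
\hat g(\hat a)-\min_{V_j}g\le\frac{D_j}\gamma+\frac\gamma{4\lambda_j}P(g-\hat g)^2 .
$$

Adding these two inequalities to (4),

$$
Pg-\min_{V_j}g\le\frac{D_j+2}\gamma+\frac\gamma4\Big(1+\frac1{\lambda_j}\Big)P(g-\hat g)^2 .
$$

Sum over rounds and use Assumption 2. For each fixed $j$, the regret to the best points of the sections $V_j$ is at most
$$
4(j+1)^2D_j\sqrt{T\,\mathbf{Reg}_{\mathsf{Sq}}(T)}.
$$

For $j=\lceil\log_2d\rceil$, the section is almost surely the whole ball. This proves the bound on the standard regret.

Given $h$, let $j$ be the least index with $2^j\ge\min\{d,\,14\log(1/\varepsilon_h)\}$. Either $V_j$ is the whole ball, or Lemmas 1 and 2 apply to it. In both cases $\mathbb E\min_{V_j}g\le\mathsf{Smooth}_h(g)$. Since $2^j\le C_k\log(2/h)$, we have $D_j\le C_k\log^k(2/h)$ and $j+1\le C_k\log\log(4/h)$. This proves the bound on the smooth regret. ∎
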